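\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newenvironment{Proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\par\medskip}

\title{Which dissimilarities mix experts and data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besson, Le Pennec and Allassonni\`ere estimate a discrete distribution by projecting an expert model on a confidence ball around the empirical distribution. For norms and for the Kullback-Leibler divergence, the projection turns out to be a linear mixture of the two. We ask for which dissimilarities this happens. Among $f$-divergences the answer is a one-parameter family $D_\beta$, $\beta\ge0$, in which $D_0$ is the $L^1$ distance and $D_1$ is the Kullback-Leibler divergence. Among smooth, locally quadratic dissimilarities, the answer is those that have the level sets of a Bregman divergence. This is a two-point, ordinal form of the theorem of Savage and of Banerjee, Guo and Wang. We also characterize the dissimilarities, smooth off the diagonal, for which the mixture weight depends only on the Lagrange multiplier. Their description extends Pogorelov's solution of Hilbert's fourth problem. Finally, the $f$-divergences whose estimator is unique, is a mixture, and is within a constant of both the expert error and the confidence radius are exactly the multiples of $D_\beta$ with $0<\beta<1$.
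\end{abstract}

\section{Introduction}

This work concerns the estimation of a distribution $p^\star$ on $K$ symbols from an expert model $p^{\text{expert}}$ and an i.i.d.\ sample with empirical distribution $p_n^{\text{emp}}$. The proposal of \cite{BLA} is to fix a dissimilarity $\cL$ and return, among the distributions compatible with the sample, the one nearest to the expert model.

Nothing in this definition says that the result should lie on the segment between $p^{\text{expert}}$ and $p_n^{\text{emp}}$. Yet \cite{BLA} finds a solution on this segment for norms, using the triangle inequality, and again for the Kullback-Leibler divergence, using a Lagrangian computation. The fact matters in practice. It reduces a problem in $K$ variables to one scalar equation, and it gives a meaning to the weight of the experts against the data.

We ask whether the two cases have a common cause, and which other dissimilarities behave in this way. The two cases are indeed members of one family,
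\begin{equation}\label{Dbeta}
D_\beta(a,p)=\sum_{i=1}^K\ell_\beta(a_i,p_i),\qquad
\ell_\beta(x,y)=\int_{[x,y]}\Big|1-\frac xs\Big|^\beta\,\dd s,\qquad\beta\ge0,
\end{equation}
where $[x,y]$ is the interval between $x$ and $y$, taken without orientation. Direct integration gives $D_0(a,p)=\|a-p\|_1$ and $D_1(a,p)=\KL(a\|p)$. We prove that, up to scale, no other $f$-divergence has the mixture property. We then leave the class of $f$-divergences and give necessary and sufficient conditions in two classes of smooth dissimilarities.

The classification also has a statistical use. The $L^1$ estimator is not unique, and we show that the Kullback-Leibler estimator is not within any constant of its confidence radius. Every exponent strictly between $0$ and $1$ avoids both defects.

Section \ref{setting} defines the problem and section \ref{related} discusses earlier work. The results are in section \ref{results} and their proofs are in the annexes.

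\section{Mixtures of expert and empirical data}\label{setting}

\subsection{The barycenter estimator}

Let $K\ge3$, let $\mathcal C$ be the probability simplex, and let $\Omega$ be its relative interior. When we differentiate, we identify $\Omega$ with an open convex subset of $\mathbb R^N$, where $N=K-1$. We write $q$ for the expert model and $a$ for the empirical distribution. The estimator of \cite{BLA} is a solution $\hat p$ of
\begin{equation}\label{P}
\text{minimize }\cL(q,p)\quad\text{subject to }\cL(a,p)\le\epsilon .
\end{equation}
The radius $\epsilon=\epsilon_n>0$ is chosen so that $\cL(a,p^\star)\le\epsilon$ with probability at least $1-\delta$.

By a \emph{dissimilarity} we mean a continuous function $\cL$ on $\Omega\times\Omega$ such that $\cL(a,a)=0$ and $\cL(a,\cdot)$ is strictly increasing along each ray issued from $a$. The symbol $\nabla\cL$ always refers to the second argument. Our classification theorems use only points of $\Omega$. For $D_\beta$ we work on all of $\mathcal C$, allowing the value $+\infty$.

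\subsection{Two forms of the mixture property}

For $c>0$, the mixture that gives the data $c$ times the weight of the experts is
\[
m_c=\frac{q+ca}{1+c}.
\]

\begin{Definition}
A dissimilarity is \emph{mixing} if, for all $a,q\in\Omega$ and $\epsilon>0$, problem \eqref{P} on $\Omega$ has a solution on the segment $[a,q]$. It is \emph{uniformly mixing} if for each $c>0$ there is $\lambda_c>0$ such that, for all $a,q\in\Omega$, the point $m_c$ minimizes $\cL(q,\cdot)+\lambda_c\cL(a,\cdot)$.
\end{Definition}

From $a$ to $q$, the function $\cL(a,\cdot)$ increases and $\cL(q,\cdot)$ decreases. Hence $\cL$ is mixing if and only if, for $a\ne q$, each $m_c$ solves \eqref{P} with $\epsilon=\cL(a,m_c)$. In particular, uniformly mixing implies mixing.

The first property is ordinal: it is preserved when each $\cL(a,\cdot)$ is composed with its own increasing function. The second concerns the penalized form of \eqref{P}. It says that a given penalty always produces the same weight.

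\section{Related works}\label{related}

\subsection{Bregman centroids}

The Bregman divergence of a convex function $F$ is $B_F(a,p)=F(a)-F(p)-\nabla F(p)\cdot(a-p)$. The minimizer of $\mathbb E\,B_F(X,\cdot)$ is $\mathbb EX$; see \cite{NN} for the resulting centroids. Conversely, under regularity conditions, a loss whose expectation is always minimized at the mean is a Bregman divergence \cite{Savage,BGW,AF}. Recent characterizations use a bias-variance decomposition \cite{Heskes} or the equality of two notions of information \cite{Chodrow}.

These results start from a condition on sums of values of the loss, over arbitrarily many points. Theorem \ref{thmreg} assumes a nondegenerate Hessian, but then uses only two points, only the order of the values, and no information on the weight. One step of its proof is the separability argument of Leontief \cite{Leontief}.

\subsection{Centroids of $f$-divergences}

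Means defined by $f$-divergences were studied in \cite{BCT}. The Kullback-Leibler divergence is singled out by being a Bregman divergence and satisfying data processing \cite{Amari,Jiao}, and among $f$-divergences by a moment-matching property \cite{Bec}. The mixture property is weaker than being a Bregman divergence, and it leaves a continuum of solutions.

We do not know of an earlier appearance of $D_\beta$ as an $f$-divergence. Integrals of a similar form occur in robust quasi-likelihood \cite{Morg}. For $\beta<1$, $D_\beta$ is comparable to the Puri-Vincze divergence of order $1+\beta$, a power of which is a metric \cite{KOV}. We use that idea in annex \ref{upper}.

\subsection{Hilbert's fourth problem}

Hilbert asked for the metrics in which straight lines are shortest paths. Hamel \cite{Hamel} gave a differential criterion. Busemann \cite{Busemann} obtained such metrics by measuring the hyperplanes that separate two points. Pogorelov \cite{Pogorelov} and Szab\'o \cite{Szabo} showed that all smooth symmetric solutions arise in this way, from a signed measure. These results are the case $\beta=0$ of Proposition \ref{construction} and Theorem \ref{thmunif}, and our last step in annex \ref{proofunif} follows Pogorelov's use of the cosine transform. In dimension one, the cases $\beta=0$ and $\beta=1$ of formula \eqref{crofton} below are the familiar mixture representations of scoring functions for the median and the mean \cite{Ehm}.

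\section{Classification and theoretical properties of the barycenter estimators}\label{results}

\subsection{Barycenters built from hyperplanes}

We begin with the common cause. Let $\sigma$ be a $\sigma$-finite measure on linear forms $\xi$, let $w$ be a measurable weight, and put
\begin{equation}\label{crofton}
\cL(a,p)=\int\int_{[\xi\cdot a,\;\xi\cdot p]}|s-\xi\cdot a|^\beta\,w(\xi,s)\,\dd s\,\sigma(\dd\xi).
\end{equation}
Thus each hyperplane that separates $p$ from $a$ is charged according to its distance from $a$, raised to the power $\beta$. Take for $\sigma$ the counting measure on the $K$ coordinates. Then $w=1$ gives $\|a-p\|_{1+\beta}^{1+\beta}/(1+\beta)$, and $w=s^{-\beta}$ gives $D_\beta$.

\begin{Proposition}\label{construction}
Let $\cL$ be given by \eqref{crofton} with $\beta\ge0$ and $w\ge0$. For all $a,q\in\mathcal C$ and $c>0$, the point $m_c$ minimizes $\cL(q,\cdot)+c^\beta\cL(a,\cdot)$ on $\mathcal C$.

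For $\cL=D_\beta$, problem \eqref{P} is solved by $\hat p=q$ if $D_\beta(a,q)\le\epsilon$. Otherwise it is solved by $\hat p=m_c$, where $c$ is the unique root of $D_\beta(a,m_c)=\epsilon$. This is the only solution when $\beta>0$.
\end{Proposition}
\begin{Proof}See annex \ref{proofconstruction}.\end{Proof}

\subsection{Barycenters using an $f$-divergence}

Let $D_f(a,p)=\sum_ip_if(a_i/p_i)$, where $f$ is convex on $(0,\infty)$ and $f(1)=0$. We assume no differentiability.

\begin{Theorem}\label{thmf}
Let $K\ge3$. An $f$-divergence that vanishes only on the diagonal is mixing if and only if it is a positive multiple of $D_\beta$ for some $\beta\ge0$. It is then uniformly mixing.
\end{Theorem}
\begin{Proof}See annex \ref{prooff}.\end{Proof}

This excludes the Hellinger and Jensen-Shannon divergences, both $\chi^2$ divergences and the reverse Kullback-Leibler divergence. The reverse of an $f$-divergence is again one, so the theorem also settles \eqref{P} with the arguments of $\cL$ exchanged.

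\subsection{Barycenters using a smooth dissimilarity}

Call a dissimilarity \emph{regular} if it is $C^2$ on $\Omega\times\Omega$, if $\nabla\cL(a,p)\neq0$ for $a\ne p$, and if $\nabla^2\cL(p,p)$ is positive definite for every $p$.

\begin{Theorem}\label{thmreg}
Let $\cL$ be regular. If $K=3$, assume also that it is $C^3$. Then $\cL$ is mixing if and only if there are a function $F\in C^2(\Omega)$ with positive definite Hessian and a function $\phi>0$ such that
\begin{equation}\label{ordinal}
\nabla\cL(a,p)=\phi(a,p)\,\nabla B_F(a,p)\qquad\text{for all }a\ne p.
\end{equation}
\end{Theorem}
\begin{Proof}See annex \ref{proofreg}.\end{Proof}

Identity \eqref{ordinal} says that $\cL(a,\cdot)$ and $B_F(a,\cdot)$ have the same level sets, component by component, with one $F$ for all centers $a$. If these level sets are connected, then $\cL(a,p)=\Psi_a(B_F(a,p))$ for increasing functions $\Psi_a$. For example, the squared angle between the vectors $a$ and $p$ is regular and mixing, with $F=\|\cdot\|_2$.

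Norms are in general not covered by this theorem, because of their behavior on the diagonal. The next result assumes only continuity there, and uses the second form of the mixture property.

\begin{Theorem}\label{thmunif}
Let $\cL$ be a dissimilarity that is $C^\infty$ off the diagonal. Then $\cL$ is uniformly mixing if and only if
\begin{equation}\label{lagr}
\cL(a,p)=(1+\beta)\int_0^1t^\beta\,\Lambda\big(a+t(p-a),\,p-a\big)\,\dd t
\end{equation}
for some $\beta\ge0$ and some function $\Lambda(p,v)$ on $\Omega\times\mathbb R^N$ with the following properties. It is $C^\infty$ for $v\ne0$; it is even, convex and homogeneous of degree $1+\beta$ in $v$; and
\begin{equation}\label{hamel}
\partial_{p_i}\partial_{v_j}\Lambda=\partial_{p_j}\partial_{v_i}\Lambda\qquad\text{for all }i,j.
\end{equation}
In this case $\lambda_c=c^\beta$.

If $\beta$ is not an odd integer, then $\cL$ has the form \eqref{crofton}, with $\sigma$ the surface measure of the unit sphere. The weight $w$ is smooth and possibly signed. Under the convention $w(-\xi,-s)=w(\xi,s)$, it is unique on the hyperplanes that meet $\Omega$.
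\end{Theorem}
\begin{Proof}See annex \ref{proofunif}.\end{Proof}

So the weight is necessarily a power of the penalty, and for $\beta$ not odd the construction \eqref{crofton} is the only possible one. At $\beta=0$ we recover the smooth solutions of Hilbert's fourth problem. At $\beta=1$, the choice $\Lambda=\frac12v^T\nabla^2F(p)v$ gives $B_F$.

Some exception for odd $\beta$ is needed. The square of any smooth norm is uniformly mixing with $\beta=1$, whereas for $\beta=1$ formula \eqref{crofton} only produces functions $\Lambda$ that are quadratic in $v$.

\subsection{Comparison with the best of the two models}

We now determine which members of the family $D_\beta$ carry the guarantees sought in \cite{BLA}. As there, the guarantees are inequalities that hold on the event $\mathcal E=\{D_\beta(a,p^\star)\le\epsilon\}$. For $\beta\le1$ a valid radius follows from any Kullback-Leibler radius, such as that of \cite{Mardia}, since the inequalities of H\"older and Pinsker give
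\[
D_\beta\le D_0^{1-\beta}D_1^\beta\le2^{(1-\beta)/2}\,\KL^{(1+\beta)/2}.
\]
Put $\kappa_\beta=\int_0^1(1/t-1)^\beta\dd t$. Then $\kappa_0=1$, $\kappa_\beta=\pi\beta/\sin(\pi\beta)$ for $0<\beta<1$, and $\kappa_\beta=\infty$ for $\beta\ge1$.

\begin{Theorem}\label{thmstat}
Let $\hat p$ be the estimator of Proposition \ref{construction} for $D_\beta$.
\begin{enumerate}
\item[(i)] If $\beta<1$, then on $\mathcal E$
\[
D_\beta(\hat p,p^\star)\le2^{1+\beta}(1+\beta)\,\kappa_\beta\,\min\{\epsilon,\;D_\beta(q,p^\star)\}.
\]
\item[(ii)] If $D_\beta(\hat p,p^\star)\le C\epsilon$ always holds on $\mathcal E$, then $C\ge\kappa_\beta$. When $\beta\ge1$, for any $n$, $\epsilon$ and finite $C$, there are $q$ and $p^\star\in\Omega$ for which this bound fails with probability arbitrarily close to one.
\item[(iii)] Let $K\ge4$. The inequality $D_\beta(\hat p,p^\star)\le D_\beta(q,p^\star)$ always holds on $\mathcal E$ if and only if $\beta=1$.
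\end{enumerate}
\end{Theorem}
\begin{Proof}See annex \ref{proofstat}.\end{Proof}

At $\beta=0$, part (i) is the $L^1$ theorem of \cite{BLA}, with its constant $2$. By (ii), the constant in (i) is optimal within a factor $8$, and it has order $1/(1-\beta)$. Together with Theorem \ref{thmf}, this gives the complete list of mixing $f$-divergences and their properties for $K\ge4$.

\begin{center}
\begin{tabular}{lccc}
\toprule
&Unique solution&Within a constant of both&Never worse than the expert\\
\midrule
$\beta=0$ ($L^1$)&no&yes&no\\
$0<\beta<1$&yes&yes&no\\
$\beta=1$ ($\KL$)&yes&no&yes\\
$\beta>1$&yes&no&no\\
\bottomrule
\end{tabular}
\end{center}

\begin{Remark}
For $\beta=1$, \cite[section 4.2]{BLA} states the inequality in (iii), and also the bound $\KL(\hat p\|p^\star)\le\epsilon(L_n+1)$ with $L_n=(\KL(q\|p^\star)-\KL(a\|p^\star))/\KL(a\|q)$. The second bound does not hold in general. Take $q=(\frac12,\frac12)$, $p^\star=(1-\eta,\eta)$, a fixed $\epsilon<\log2$, and let $\eta\to0$. With probability tending to one, $a=(1,0)$ and $\hat p=(e^{-\epsilon},1-e^{-\epsilon})$. After division by $\log(1/\eta)$, the two sides tend to $1-e^{-\epsilon}$ and $\epsilon/(2\log2)$. The first limit is the larger, by strict concavity.
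\end{Remark}

\section{Conclusion and perspectives}

The two mixture formulas of \cite{BLA} come from the same construction, in which separating hyperplanes are charged by a power of their distance. Among $f$-divergences, that power is the only freedom. The exponents $0<\beta<1$ give an estimator that is unique, is computed from one monotone equation, and is within a constant of both the expert error and the radius. No mixing $f$-divergence has this last guarantee and is also never worse than the expert, once $K\ge4$.

We have not classified the mixing dissimilarities that are neither $f$-divergences, nor regular, nor smooth and uniformly mixing. The exact constant in Theorem \ref{thmstat}(i) also remains to be found.

\appendix

\section{Proof of the results on hyperplanes and $f$-divergences}

\subsection{Each hyperplane favors the mixture}\label{proofconstruction}

\begin{Proof}[Proof of Proposition \ref{construction}]
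Fix $p\in\mathcal C$ and $(\xi,s)$, with $s$ different from the values of $\xi$ at $a$, $q$, $m_c$ and $p$. Put $A=s-\xi\cdot a$ and $Q=s-\xi\cdot q$. In the integral defining $\cL(q,p)+c^\beta\cL(a,p)$, the hyperplane $\{\xi=s\}$ charges $|Q|^\beta$ if it separates $p$ from $q$, and $|cA|^\beta$ if it separates $p$ from $a$.

If $A$ and $Q$ have the same sign, then $m_c$ pays nothing. Otherwise each point pays exactly one of the two charges. Since $s-\xi\cdot m_c=(Q+cA)/(1+c)$, the point $m_c$ is on the side of $q$ exactly when $|Q|>|cA|$. So it pays the smaller charge. Integrating proves the first claim.

If $\beta>0$, a hyperplane that separates $p$ from $m_c$ charges strictly more to $p$ than to $m_c$. For $D_\beta$, such hyperplanes have positive measure whenever $p\ne m_c$. The objective is finite at $m_c$, whose support contains those of $a$ and $q$. Hence $m_c$ is the only minimizer.

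Finally, for $a\neq q$, the function $c\mapsto D_\beta(a,m_c)$ is continuous and decreases strictly from $D_\beta(a,q)$ to $0$. If it equals $\epsilon$ at $c$, then $m_c$ solves \eqref{P}, and every other solution also minimizes the penalized objective. \hfill$\square$
\end{Proof}

\subsection{The exponent is the only freedom}\label{prooff}

\begin{Proof}[Proof of Theorem \ref{thmf}]
The function $\ell_\beta$ is homogeneous of degree one. It is convex in $y$, since its derivative $\sgn(y-x)|1-x/y|^\beta$ is nondecreasing. So $D_\beta$ is the $f$-divergence with $f(t)=t\,\ell_\beta(1,1/t)$, and it is uniformly mixing by Proposition \ref{construction}.

Conversely, let $D_f$ be mixing. For $u>-1$ put
\[
G(u)=(1+u)f'_+(1+u)-f(1+u),
\]
where $f'_+$ is the right derivative. Then $G$ is right-continuous and nondecreasing, because $\dd G(u)=(1+u)\,\dd f'_+(1+u)$. Wherever $G$ is continuous, the derivative of $y\mapsto yf(x/y)$ is $-G(x/y-1)$.

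Since $D_f$ vanishes only on the diagonal, $f$ is not affine near $1$. Therefore $G(u)<G(u')$ whenever $u<0<u'$. Adding a multiple of $t-1$ to $f$ leaves $D_f$ unchanged and adds a constant to $G$, so we may assume $G(0^-)=-G(0^+)$.

Fix $c>0$. Let $I_c$ be the set of $u\in(-1,1/c)$ such that $G$ is continuous at $u$ and at $-cu$. It omits only countably many points of the interval. Fix $u_1<0<u_2$ in $I_c$, take any $u\in I_c$, and put $u_i=u$ for $i\ge3$. Both signs occur, so some $p\in\Omega$ satisfies $\sum_ip_iu_i=0$. Define $a,q\in\Omega$ by
\[
a_i=p_i(1+u_i),\qquad q_i=p_i(1-cu_i).
\]
Then $p=m_c$, so $p$ solves \eqref{P} with an active constraint. The gradient of the constraint along the simplex is nonzero, because $G(u_1)<G(u_2)$. Hence there are multipliers $\lambda$ and $\mu$ with
\[
G(-cu_i)+\lambda G(u_i)=\mu\qquad\text{for all }i.
\]
The equations for $i=1,2$ determine $\lambda=\lambda_c>0$ and $\mu$, independently of $u$. Letting $u$ tend to $0$ from each side and adding the two limits gives $\mu=0$. We obtain
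\begin{equation}\label{pexider}
G(-cu)=-\lambda_cG(u)\qquad(u\in I_c).
\end{equation}

Applying \eqref{pexider} twice with $c=1$ gives $\lambda_1=1$. So $G$ is odd on $(-1,1)$ outside a countable set, and therefore positive on $(0,\infty)$. For $c\le1$, equation \eqref{pexider} and right-continuity now give
\[
G(cu)=\lambda_cG(u)\qquad(0<u<1/c).
\]
It follows that $\lambda_{cc'}=\lambda_c\lambda_{c'}$ and $0<\lambda_c\le1$ for $c,c'\in(0,1]$. Thus $\lambda_c=c^\beta$ for some $\beta\ge0$. The same relation shows that $G(u)/u^\beta$ is constant on $(0,1)$, and then on $(0,\infty)$.

Hence $G(u)=C\sgn(u)|u|^\beta$ almost everywhere, with $C>0$. Integrating from $y=x$ gives $yf(x/y)=C\ell_\beta(x,y)$. \hfill$\square$
\end{Proof}

\section{Proof of the results on smooth dissimilarities}

\subsection{Regular mixing dissimilarities have Bregman level sets}\label{proofreg}

\begin{Proof}[Proof of Theorem \ref{thmreg}]
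Recall that $\nabla B_F(a,p)=\nabla^2F(p)(p-a)$.

\emph{Sufficiency.} Assume \eqref{ordinal}. Let $p'$ satisfy $\cL(a,p')\le\epsilon:=\cL(a,m_c)$, and let $T$ be the convex hull of $a,q,p'$. Let $x$ minimize $\cL(q,\cdot)$ on the compact set $T\cap\{\cL(a,\cdot)\le\epsilon\}$.

Suppose that $x\notin[a,q]$. Using the inner product $\nabla^2F(x)$, put
\[
b=\frac{a-x}{|a-x|}+\frac{q-x}{|q-x|}.
\]
The two unit vectors are not opposite, so $b$ has positive inner product with each. By \eqref{ordinal}, a small step from $x$ along $b$ decreases both $\cL(a,\cdot)$ and $\cL(q,\cdot)$. It also stays in $T$, which is a contradiction. Thus $x\in[a,m_c]$, and $\cL(q,m_c)\le\cL(q,x)\le\cL(q,p')$.

\emph{Necessity, step 1: the direction of the gradient.} Put $g_p=\nabla^2\cL(p,p)$. Fix $a\ne p$ and let $q=p+c(p-a)$ with $c$ small, so that $p=m_c$. By the Lagrange condition, $\nabla\cL(q,p)$ is a negative multiple of $\nabla\cL(a,p)$. Since $\nabla\cL$ vanishes on the diagonal, $\nabla\cL(q,p)=-c\,g_p(p-a)+o(c)$. Letting $c\to0$, we find that
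\begin{equation}\label{direction}
\nabla\cL(a,p)\text{ is a positive multiple of }g_p(p-a).
\end{equation}
It remains to prove that some positive multiple of $g$ is a Hessian.

\emph{Step 2: regularity.} Fix $p_0$. Choose $a^1,\dots,a^N\in\Omega$ such that the vectors $p_0-a^l$ are independent, and let $a^0$ be their average. Near $p_0$, write $g_p(p-a^l)=\gamma_l(p)\nabla\cL(a^l,p)$. Then
\[
\sum_{l=1}^N\frac{\gamma_l}{\gamma_0}\,\nabla\cL(a^l,\cdot)=N\,\nabla\cL(a^0,\cdot).
\]
If $\cL$ is $C^k$, Cramer's rule shows that the ratios $\gamma_l/\gamma_0$ are $C^{k-1}$. So are $g/\gamma_0$ and $\bar g=g/\operatorname{tr}g$.

Define the one-forms $\eta_i=\sum_j\bar g_{ij}\,\dd p_j$ and $\omega_a=\sum_i(p_i-a_i)\eta_i$. By \eqref{direction}, $\omega_a$ is a positive multiple of $\dd\cL(a,\cdot)$ away from $a$. Symmetry of $\bar g$ gives $\sum_i\dd p_i\wedge\eta_i=0$. Hence, for any $C^1$ function $\rho$,
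\begin{equation}\label{curl}
\dd(\rho\,\omega_a)=\sum_i(p_i-a_i)\,\dd(\rho\,\eta_i).
\end{equation}
We look for $\rho>0$ such that every $\rho\eta_i$ is closed.

\emph{Step 3: the case $N\ge3$.} The functions $u_l=\cL(a^l,\cdot)$, $1\le l\le N$, are $C^2$ coordinates near $p_0$. We work on a small box in these coordinates. Write $\omega_{a^l}=\psi_l\,\dd u_l$, where $\psi_l>0$ is $C^1$.

If $b$ is the midpoint of $a^i$ and $a^j$, then $\dd\cL(b,\cdot)$ is a positive multiple of $\psi_i\,\dd u_i+\psi_j\,\dd u_j$. So $\cL(b,\cdot)$ depends only on $(u_i,u_j)$. The same is true of the ratio $\psi_i/\psi_j$ of its partial derivatives.

Put $r_{ij}=\log(\psi_i/\psi_j)$. For $i\ge2$ choose $k\notin\{1,i\}$ and freeze $u_k$ in the identity $r_{i1}=r_{ik}+r_{k1}$. This gives $r_{i1}=A_i(u_i)+E_i(u_1)$ for some $C^1$ functions $A_i,E_i$. For $i,j\ge2$ the difference $r_{i1}-r_{j1}=r_{ij}$ does not depend on $u_1$, so we may take all $E_i$ equal to one function $E$. With $\rho=e^{-E(u_1)}/\psi_1$ we get
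\[
\rho\,\omega_{a^1}=e^{-E(u_1)}\dd u_1,\qquad\rho\,\omega_{a^i}=e^{A_i(u_i)}\dd u_i\quad(i\ge2).
\]
These forms are closed. By \eqref{curl} and the independence of the vectors $p-a^l$, every $\rho\eta_i$ is closed near $p_0$.

If $\rho'$ is another local solution, then $\dd(\rho'/\rho)\wedge\eta_i=0$ for all $i$, so $\rho'/\rho$ is locally constant. As $\Omega$ is simply connected, the local solutions can be rescaled and joined into a global one.

\emph{Step 4: the case $N=2$.} Here $\bar g$ is $C^2$. There is a unique $C^1$ one-form $\theta$ with $\dd\eta_i=\theta\wedge\eta_i$ for $i=1,2$. By \eqref{curl} with $\rho=1$, we have $\dd\omega_a=\theta\wedge\omega_a$ for every $a$.

Away from $a$, write $\omega_a=\psi\,\dd\cL(a,\cdot)$ with $\psi>0$. Then also $\dd\omega_a=\dd\log\psi\wedge\omega_a$. So $\theta$ and $\dd\log\psi$ agree along the level curves of $\cL(a,\cdot)$. Since $\cL(a,\cdot)$ is strongly convex near $a$, its small level curves are closed and bound convex regions that shrink to $a$. The integral of $\theta$ around each of them is zero. By Stokes' theorem and continuity, $\dd\theta$ vanishes at $a$.

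As $a$ was arbitrary, $\theta=-\dd\log\rho$ on $\Omega$ for some $\rho>0$, and then $\dd(\rho\eta_i)=0$.

\emph{Conclusion.} In both cases $\rho\eta_i=\dd F_i$ on $\Omega$ for some functions $F_i$. The matrix $(\partial_jF_i)=\rho\bar g$ is symmetric, so $F_i=\partial_iF$ for some $F$. Then $\nabla^2F=\rho\bar g$, and \eqref{direction} becomes \eqref{ordinal}. \hfill$\square$
\end{Proof}

\subsection{Uniformly mixing dissimilarities}\label{proofunif}

We use the following classical fact on generalized cosine transforms \cite{Rubin}. Let $r\ge0$, and let $k(t)$ be $|t|^r$ or $\sgn(t)|t|^r$. If $k$ is not a polynomial, then
\[
h\longmapsto\Big(v\mapsto\int_{S^{N-1}}k(\xi\cdot v)\,h(\xi)\,\dd\xi\Big)
\]
is a linear homeomorphism of the space of $C^\infty$ functions on $S^{N-1}$ that have the parity of $k$. Indeed, by the Funk-Hecke formula, it multiplies the spherical harmonics of degree $j$ and of that parity by
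\[
\frac{2^{1-r}\pi^{N/2}\,\Gamma(r+1)}{\Gamma\big(\frac{r-j}2+1\big)\,\Gamma\big(\frac{r+j+N}2\big)} .
\]
This number is nonzero, and its modulus has order $j^{-r-N/2}$.

\begin{Proof}[Proof of Theorem \ref{thmunif}]
\emph{Necessity.} Put $\Xi(p,v)=\nabla\cL(p-v,p)$ for $v\ne0$ with $p-v\in\Omega$. If $a=p-v$ and $q=p+cv$ are in $\Omega$, then $m_c=p$, and the first-order condition reads
\begin{equation}\label{foc}
\Xi(p,-cv)=-\lambda_c\,\Xi(p,v).
\end{equation}
Since $\cL$ increases along rays, there is a pair $(p_0,v_0)$ with $p_0\pm v_0\in\Omega$ and $v_0\cdot\Xi(p_0,v_0)>0$. Applying \eqref{foc} twice at this pair with $c=1$ gives $\lambda_1=1$. So $\Xi(p,-v)=-\Xi(p,v)$ whenever both sides are defined.

In particular $\Xi(p_0,ctv_0)=\lambda_c\,\Xi(p_0,tv_0)$ for $c,t\in(0,1]$. Thus $\lambda_c$ is continuous and multiplicative on $(0,1]$, and equals $c^\beta$ there for some real $\beta$. By \eqref{foc}, $\Xi(p,v)=c^{-\beta}\Xi(p,cv)$ for all small $c$. This formula extends $\Xi$ to a smooth function on $\Omega\times(\mathbb R^N\setminus\{0\})$, odd and homogeneous of degree $\beta$ in $v$.

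Let $\Xi_p$ and $\Xi_v$ be its two Jacobian matrices. The first is odd in $v$ and the second is even. For small $v$,
\[
\nabla^2\cL(p-v,p)=\Xi_v(p,v)+\Xi_p(p,v),\qquad\nabla^2\cL(p+v,p)=\Xi_v(p,v)-\Xi_p(p,v).
\]
So both Jacobians are symmetric. Moreover $p$ minimizes $\cL(p-v,\cdot)+\cL(p+v,\cdot)$, so $\Xi_v$ is positive semidefinite. By homogeneity these facts hold for all $v\ne0$. Euler's identity $v^T\Xi_vv=\beta\,v\cdot\Xi$, applied at $(p_0,v_0)$, gives $\beta\ge0$.

Put $\Lambda=v\cdot\Xi/(1+\beta)$ and $\Lambda(p,0)=0$. Symmetry of $\Xi_v$ and Euler's identity give $\nabla_v\Lambda=\Xi$. So $\Lambda$ is convex in $v$, and symmetry of $\Xi_p$ is \eqref{hamel}. Finally,
\[
\frac{\dd}{\dd t}\cL(a,a+tv)=v\cdot\Xi(a+tv,tv)=(1+\beta)\,t^\beta\Lambda(a+tv,v),
\]
which integrates to \eqref{lagr}.

\emph{Sufficiency.} Put $v=p-a$. By Euler's identity and \eqref{hamel},
\[
(1+\beta)\,\nabla_p\Lambda(a+tv,v)=\frac{\dd}{\dd t}\nabla_v\Lambda(a+tv,v).
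\]
Differentiating \eqref{lagr} under the integral therefore gives
\[
\nabla\cL(a,p)=\int_0^1\frac{\dd}{\dd t}\Big[t^{1+\beta}\,\nabla_v\Lambda(a+tv,v)\Big]\dd t=\nabla_v\Lambda(p,p-a).
\]
At $x\notin\{a,q\}$, the gradient of $\cL(q,\cdot)+c^\beta\cL(a,\cdot)$ is thus
\[
\nabla_v\Lambda(x,x-q)-\nabla_v\Lambda\big(x,c(a-x)\big).
\]
The two velocity arguments differ by $(1+c)(x-m_c)$. By convexity of $\Lambda(x,\cdot)$, this gradient has nonnegative inner product with $x-m_c$. The objective is therefore nondecreasing along every ray from $m_c$, so $m_c$ minimizes it.

\emph{The integral formula.} Suppose that $\beta$ is not an odd integer. Then neither $|t|^{1+\beta}$ nor $\sgn(t)|t|^\beta$ is a polynomial. The fact above gives a unique $h(p,\xi)$, jointly smooth and even in $\xi$, such that
\[
\Lambda(p,v)=\frac1{1+\beta}\int_{S^{N-1}}|\xi\cdot v|^{1+\beta}\,h(p,\xi)\,\dd\xi .
\]
Equation \eqref{hamel} becomes
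\[
\int_{S^{N-1}}\sgn(\xi\cdot v)\,|\xi\cdot v|^\beta\,\big(\xi_j\partial_{p_i}h-\xi_i\partial_{p_j}h\big)\,\dd\xi=0\qquad\text{for all }v\neq0.
\]
The expression in parentheses is odd in $\xi$, so it vanishes by the same fact. Hence $\nabla_ph$ is parallel to $\xi$. The hyperplane sections of $\Omega$ are connected, so $h(p,\xi)=w(\xi,\xi\cdot p)$ for a smooth $w$.

Substituting in \eqref{lagr} and setting $s=\xi\cdot(a+t(p-a))$ gives \eqref{crofton}. Given $\beta$, the function $\cL$ determines $\Lambda$, and $\Lambda$ determines $h$. So $w$ is unique. \hfill$\square$
\end{Proof}

\section{Proof of the statistical guarantees}\label{proofstat}

We prove the three parts of Theorem \ref{thmstat} in turn. Put $r=1+\beta$.

\subsection{Within a constant of both models when $\beta<1$}\label{upper}

For $x,y\ge0$ let $e(x,y)=|x-y|/\max(x,y)^{\beta/r}$, with $e(0,0)=0$. This is a metric. To see it, take $x<y$ and a third point $z$. If $z\le y$, the denominators of $e(x,z)$ and $e(z,y)$ are at most that of $e(x,y)$. If $z>y$, then already $e(x,z)\ge e(x,y)$, because $(z-x)z^{-\beta/r}$ increases with $z$. By Minkowski's inequality, $\varrho(a,p)=\big(\sum_ie(a_i,p_i)^r\big)^{1/r}$ is a metric on $\mathcal C$.

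We claim that
\begin{equation}\label{compare}
\varrho^r/r\le D_\beta\le\kappa_\beta\,\varrho^r .
\end{equation}
The lower bound follows from $s\le\max(x,y)$ in \eqref{Dbeta}. If $y>x$, the integrand is at most $(1-x/y)^\beta$, so $\ell_\beta(x,y)\le e(x,y)^r$, and $\kappa_\beta\ge1$. If $y<x$, substitute $s=y+t(x-y)$. Then $s\ge tx$ and $x-s=(1-t)(x-y)$, which gives $\ell_\beta(x,y)\le\kappa_\beta\,e(x,y)^r$.

On $\mathcal E$, the point $p^\star$ is feasible in \eqref{P}. So both $\hat p$ and $p^\star$ are within $\varrho$-distance $(r\epsilon)^{1/r}$ of $a$. Since $D_\beta(q,\hat p)\le D_\beta(q,p^\star)$, both are also within $(rD_\beta(q,p^\star))^{1/r}$ of $q$. The triangle inequality and the upper bound in \eqref{compare} prove (i). \hfill$\square$

\subsection{The constant is at least $\kappa_\beta$}

Let $a$ be the point mass at the first symbol and $q$ the point mass at the second. For $0<\epsilon<D_\beta(a,q)$ we have $\hat p=(1-\alpha)a+\alpha q$, where $\alpha>0$ solves
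\[
\epsilon=\alpha+\ell_\beta(1,1-\alpha).
\]
Let $p^\star\to a$ within $\Omega$, with $n$ fixed. The probability that the empirical distribution equals $a$ tends to one, and $D_\beta(a,p^\star)\to0$. Also
\[
D_\beta(\hat p,p^\star)\ge\ell_\beta(\alpha,p_2^\star)\longrightarrow\ell_\beta(\alpha,0)=\kappa_\beta\,\alpha .
\]
If $\beta\ge1$, this limit is infinite. Moreover $D_\beta(a,q)=\infty$, so every $\epsilon$ is allowed. If $0<\beta<1$, then $\epsilon=\alpha+O(\alpha^{1+\beta})$, and letting $\epsilon\to0$ gives $C\ge\kappa_\beta$. If $\beta=0$, then $D_0(\hat p,p^\star)\to\epsilon$, so $C\ge1$. This proves (ii). \hfill$\square$

\subsection{Never worse than the expert only when $\beta=1$}

Let $\beta=1$. We may assume that $\hat p=\alpha q+(1-\alpha)a$ with $0<\alpha<1$ and $\KL(a\|\hat p)=\epsilon$, since otherwise $\hat p=q$. The standard compensation identity is
\[
\KL(\hat p\|p^\star)=\alpha\big[\KL(q\|p^\star)-\KL(q\|\hat p)\big]+(1-\alpha)\big[\KL(a\|p^\star)-\KL(a\|\hat p)\big].
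\]
On $\mathcal E$ the second bracket is nonpositive, so $\KL(\hat p\|p^\star)\le\KL(q\|p^\star)$.

Now let $\beta\ne1$ and $K\ge4$. We use the asymmetry of orthogonality in $L^r$, as in the study of radial projections \cite{dFK}. Take
\[
z=(1,2,-1,-2,0,\dots,0),\qquad h=\sgn(1-\beta)\,(2,-1,-2,1,0,\dots,0).
\]
Both vectors have sum zero, and
\[
\sum_{i\le4}\sgn(z_i)|z_i|^\beta h_i=2\,|2-2^\beta|>0,\qquad
\sum_{i\le4}\sgn(h_i)|h_i|^\beta z_i=-2\,|2-2^\beta|<0 .
\]
We can therefore fix small $\tau,s>0$ with $\|z-\tau h\|_r<\|z\|_r$ and $\|\tau h+sz\|_r<\|\tau h\|_r$.

Let $a$ be uniform, which is a possible empirical distribution when $K$ divides $n$. For small $t>0$ put
\[
q=a+t(1+s)z,\qquad p^\star=a+t(z-\tau h),\qquad\epsilon=D_\beta(a,a+tz).
\]
Then $\hat p=a+tz$. By \eqref{Dbeta}, for fixed vectors $x,y$ of sum zero,
\[
D_\beta(a+tx,a+ty)=\frac{K^\beta}r\,t^r\,\|x-y\|_r^r+o(t^r).
\]
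For small $t$ we conclude that $D_\beta(a,p^\star)<\epsilon$ and $D_\beta(q,p^\star)<D_\beta(\hat p,p^\star)$. This proves (iii). \hfill$\square$

\end{document}
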